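# Stability of Inner-iteration GMRES Methods for Least Squares Problems of Arbitrary Rank and Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, GMRES preconditioned by a semi-convergent stationary iteration solves rank-deficient least squares problems without breakdown. We prove quantitative and floating-point counterparts whose constants do not depend on the rank or the smallest positive singular value. GMRES is unrestarted and starts from zero. Let $K$ be the supremum of the norms of the powers of the iteration matrix. In exact arithmetic, the worst ratio of the norm of a BA-GMRES iterate to that of the minimum-norm solution, over all right-hand sides and numbers of inner iterations, lies between $(K-1)/4$ and $224K^2$. Both exponents are sharp. For any square matrix satisfying a half-plane resolvent condition, singular or not, we show that modified Gram–Schmidt GMRES in floating-point arithmetic matches the residual and the norm of every competing vector, up to rounding level and factors depending on the resolvent constant and the dimension. Consequently, for every column-equilibrated problem, BA-GMRES with NR-SOR inner iterations attains $\|A^{\mathsf T}(b-A\hat x)\|=O(u)(\|b\|+\|A^\dagger b\|)$ with $\|\hat x\|=O(\|A^\dagger b\|)$, given a suitable tolerance and a sufficiently small unit roundoff $u$. The constants and the threshold for $1/u$ are polynomial in the dimensions, the number of inner iterations, $1/\omega$ and $1/(2-\omega)$, where $\omega$ is the relaxation parameter. A corresponding theorem is given for AB-GMRES.

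**Key words.** least squares problems, GMRES method, inner-outer iteration, rank-deficient problem, near-breakdown, rounding error analysis, resolvent condition

**AMS subject classifications.** 65F08, 65F10, 65F20, 65G50

## 1. Introduction

We study the iterative solution of

$$\min_{x\in\mathbf R^n}\|b-Ax\|,\qquad A\in\mathbf R^{m\times n},\quad b\in\mathbf R^m,\tag{1.1}$$

with no assumption on the rank of $A$ or on gaps between its singular values. Given $B\in\mathbf R^{n\times m}$, the BA-GMRES method applies GMRES [19] to $BAx=Bb$, and the AB-GMRES method applies it to $ABw=b$ with $x=Bw$ [8]. In inner-iteration preconditioning, $B$ represents $\ell$ steps of a stationary method for the normal equations. If $H$ is the iteration matrix, then $BA=I-H^\ell$.

Morikuni and Hayami proved the following. A matrix $H$ is called *semi-convergent* if $\lim_{j\to\infty}H^j$ exists.

**Theorem 1.1** ([15, Theorem 4.7]). *If $H$ is semi-convergent, then in exact arithmetic BA-GMRES with $\ell\ge1$ inner iterations reaches a solution of (1.1) without breakdown, for every $b$ and every initial vector.*

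The proof shows that the zero eigenvalue of $BA$ is semisimple. Rounding errors destroy this structure, and a matrix with arbitrarily small singular values has no meaningful rank. Thus Theorem 1.1 leaves open whether the method can come arbitrarily close to breakdown, whether its iterates can become arbitrarily large, and what accuracy it attains on a computer. These questions underlie the robustness observed in the experiments of [15].

Earlier results do not answer them. Brown and Walker [2] bounded the condition number of the Hessenberg matrix in GMRES for consistent range-symmetric systems. Morikuni and Rozložník [16] treated matrices of index one. Both bounds deteriorate with the smallest positive singular value. Modified algorithms for ill-conditioned Hessenberg problems were proposed in [14], [20]. The rounding error analyses of GMRES in [4], [6], [18], [3] concern nonsingular matrices. In particular, Paige, Rozložník, and Strakoš [18] prove backward stability of modified Gram–Schmidt GMRES when the smallest singular value is well above rounding level. Stationary iterations alone were analyzed for singular systems in [10]. For symmetric positive semidefinite matrices, estimates independent of the condition number follow from the location of the roots of the residual polynomials [17], [7], but this information is not available for $I-H^\ell$.

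In this paper, we show that the stability of the outer iteration is governed by

$$K(H)=\sup_{j\ge0}\|H^j\|.\tag{1.2}$$

This number is finite for every semi-convergent $H$. For SOR on an equilibrated matrix, it has a bound that does not involve the conditioning of $A$. There are three main results.

1. In exact arithmetic, the worst-case growth of the BA-GMRES iterates lies between $(K(H)-1)/4$ and $224K(H)^2$ (Theorem 4.1). Hence a family of semi-convergent inner iterations gives uniformly bounded growth, over all $\ell$, if and only if its powers are uniformly bounded.
2. Under a resolvent condition implied by power-boundedness, modified Gram–Schmidt GMRES neither breaks down nor loses orthogonality before its residual reaches a level set by rounding errors and by the best competing vector (Theorem 3.3). To our knowledge, this is the first rounding error bound for GMRES on singular nonsymmetric matrices that is uniform in the smallest positive singular value.
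3. These bounds apply to BA-GMRES and AB-GMRES with SOR-type inner iterations for every equilibrated $A$, including the rounding errors of the inner iterations (Theorems 4.5 and 5.1).

Section 2 proves the inequality on Krylov subspaces on which everything rests. Section 3 analyzes GMRES in floating-point arithmetic. Sections 4 and 5 treat BA-GMRES and AB-GMRES, respectively, and section 6 concludes. Routine rounding error estimates are proved in the appendices.

All norms are Euclidean or spectral unless marked otherwise. We write $A^\dagger$ for the pseudoinverse, $\mathcal R(A)$ for the range, and $e_j$ for the $j$th unit vector. The letter $C$ denotes an absolute constant that may change between occurrences. GMRES always starts from zero and is not restarted.

## 2. GMRES method on linear systems including the nearly singular case

For $T\in\mathbf R^{N\times N}$ and $c\in\mathbf R^N$, put

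$$\mathcal K_k(T,c)=\operatorname{span}\{c,Tc,\dots,T^{k-1}c\},\qquad \rho_k(T,c)=\min_{v\in\mathcal K_k(T,c)}\|c-Tv\|,$$

with $\mathcal K_0=\{0\}$. The $k$th GMRES iterate $x_k$ attains this minimum. We use the half-plane form of the Kreiss condition; see [21].

**Definition 2.1.** *The matrix $T$ has resolvent constant $K\ge1$ if $\zeta I+T$ is nonsingular and*

$$\|(\zeta I+T)^{-1}\|\le K/\operatorname{Re}\zeta\qquad\text{for all }\zeta\in\mathbf C\text{ with }\operatorname{Re}\zeta>0.\tag{2.1}$$

Every $T$ with $T+T^{\mathsf T}$ positive semidefinite has resolvent constant $1$. If $T=I-H^\ell$ and $K(H)<\infty$, the Neumann series gives

$$\|(\zeta I+T)^{-1}\|\le \frac{K(H)}{|1+\zeta|-1}\le\frac{K(H)}{\operatorname{Re}\zeta}.\tag{2.2}$$

Thus $K(H)$ is a resolvent constant for every $\ell$. Neither case requires $T$ to be nonsingular.

The next lemma assumes (2.1) only for $\operatorname{Re}\zeta\ge t$. This will allow us to apply it to perturbed matrices.

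**Lemma 2.2.** *Let $S\in\mathbf R^{N\times N}$, $t>0$, and $K\ge1$. Suppose that $\zeta I+S$ is nonsingular and $\|(\zeta I+S)^{-1}\|\le K/\operatorname{Re}\zeta$ whenever $\operatorname{Re}\zeta\ge t$. Let $c=Sx+e$, $k\ge1$, and $\rho=\rho_{k-1}(S,c)>0$. If*

$$\rho\ge8K\,(t\|x\|+\|e\|),\tag{2.3}$$

*then*

$$t\|v\|\le4|\alpha|\rho+24K\,\|\alpha c-Sv\|\qquad\text{for all }v\in\mathcal K_k(S,c),\ \alpha\in\mathbf R.\tag{2.4}$$

*Proof.* Replacing $S,x,v$ by $S/t,\,tx,\,tv$, we may assume $t=1$. Write $v=q(S)c$, where $q$ is a real polynomial of degree at most $k-1$, and put $s=\alpha c-Sv$. Let $r$ be the GMRES residual at step $k-1$. Then

$$\|r\|=\rho,\qquad r^{\mathsf T}c=\rho^2,\qquad r^{\mathsf T}S^jc=0\quad(1\le j\le k-1).\tag{2.5}$$

*Step 1: an auxiliary function.* For $\operatorname{Re}\zeta\ge1$, define

$$h(\zeta)=\rho^{-2}\,r^{\mathsf T}S(\zeta I+S)^{-1}c=1-\zeta\rho^{-2}\,r^{\mathsf T}(\zeta I+S)^{-1}c .$$

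By the Neumann series and (2.5), $h(\zeta)=O(|\zeta|^{-k})$ at infinity. Next,

$$(\zeta I+S)^{-1}c=x-\zeta(\zeta I+S)^{-1}x+(\zeta I+S)^{-1}e,$$

so (2.3) yields

$$\|(\zeta I+S)^{-1}c\|\le\frac{2K|\zeta|}{\operatorname{Re}\zeta}(\|x\|+\|e\|)\le\frac{\rho|\zeta|}{4\operatorname{Re}\zeta}.\tag{2.6}$$

Hence $|h(\zeta)-1|\le|\zeta|^2/(4\operatorname{Re}\zeta)$. In particular, $h(2)\ge1/2$.

The matrix $(q(S)-q(-\zeta)I)(\zeta I+S)^{-1}$ is a polynomial in $S$ of degree at most $k-2$, and is zero if $k=1$. Apply it to $Sc$ and multiply by $r^{\mathsf T}$. By (2.5) the result vanishes, that is,

$$q(-\zeta)h(\zeta)=\rho^{-2}\,r^{\mathsf T}(\zeta I+S)^{-1}Sv=\rho^{-2}\,r^{\mathsf T}(\zeta I+S)^{-1}(\alpha c-s).$$

Together with (2.6), this gives

$$|q(-\zeta)h(\zeta)|\le a|\zeta|\quad\text{for }\operatorname{Re}\zeta=1,\qquad a=\frac{|\alpha|}4+\frac{K\|s\|}\rho .\tag{2.7}$$

*Step 2: reflection.* On the line $\mathcal L=\{\operatorname{Re}z=-1\}$, the numbers $z+2$ and $-z$ are complex conjugates. Since the data are real, $|h(z+2)|=|h(-z)|$ on $\mathcal L$. Unlike $h(-z)$, the function $h(z+2)$ is analytic on the half-plane $\Pi=\{\operatorname{Re}z\ge-1\}$, whose interior contains the spectrum of $S$. Set

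$$W(z)=\frac{16\,h(z+2)}{(z+2)^4\,h(2)},\qquad \varphi(z)=\frac{1-W(z)}z .$$

Both are analytic on $\Pi$, because $W(0)=1$. For $z\in\mathcal L$ put $R=|z|=|z+2|\ge1$. Step 1 gives $|h(z+2)|\le 5R^2/4$ and $|q(z)h(z+2)|\le aR$. Therefore, on $\mathcal L$,

$$|W|\le\frac{40}{R^2},\qquad |qW|\le|zqW|\le\frac{32a}{R^2},\qquad \Big|\varphi-\frac1{z+2}\Big|=\Big|\frac2{z(z+2)}-\frac Wz\Big|\le\frac{42}{R^2}.\tag{2.8}$$

All four functions in (2.8) tend to zero at infinity in $\Pi$. For $qW$ and $zqW$ this follows from $h(\zeta)=O(|\zeta|^{-k})$.

*Step 3: the estimate.* Let $f$ be analytic on $\Pi$, tend to zero at infinity there, and satisfy $|f|\le a_f/R^2$ on $\mathcal L$. The contour in Cauchy's formula for $f(S)$ can be moved to $\mathcal L$, where $\|(zI-S)^{-1}\|\le K$. Hence

$$\|f(S)\|\le\frac K{2\pi}\int_{-\infty}^\infty\frac{a_f\,dy}{1+y^2}=\frac{Ka_f}2 .$$

From (2.8) and $\|(2I+S)^{-1}\|\le K/2$, we obtain

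$$\|W(S)\|\le20K,\qquad\|\varphi(S)\|\le22K,\qquad \|(qW)(S)\|\le16aK,\qquad\|(zqW)(S)\|\le16aK .$$

Now decompose

$$v=\varphi(S)Sv+W(S)v=\alpha\,\varphi(S)c-\varphi(S)s+(qW)(S)c .$$

Using $c=Sx+e$ and (2.3), we have

$$\|\varphi(S)c\|=\|(I-W(S))x+\varphi(S)e\|\le22K(\|x\|+\|e\|)\le\tfrac{11}4\rho,$$

$$\|(qW)(S)c\|\le16aK(\|x\|+\|e\|)\le2a\rho=\tfrac12|\alpha|\rho+2K\|s\| .$$

Adding these bounds and $\|\varphi(S)s\|\le22K\|s\|$ proves (2.4). □

The reflection in Step 2 is related to the classical treatment of entire functions that are quotients of bounded functions in two complementary half-planes (Krein's theorem; see [13]). The case $e=0$ gives the following.

**Theorem 2.3.** *Let $T$ have resolvent constant $K$, and let $c=Tx_*$. For every $k\ge1$ with $\rho_{k-1}(T,c)>0$,*

$$\sigma_k:=\min_{0\ne v\in\mathcal K_k(T,c)}\frac{\|Tv\|}{\|v\|}\ge\frac{\rho_{k-1}(T,c)}{192K^2\|x_*\|},\qquad \|x_k\|\le224K^2\|x_*\| .\tag{2.9}$$

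*Proof.* Apply Lemma 2.2 with $S=T$, $x=x_*$, $e=0$, and $t=\rho_{k-1}/(8K\|x_*\|)$. The choice $\alpha=0$ gives the first bound. The choice $\alpha=1$, $v=x_k$ gives the second, since $\rho_k\le\rho_{k-1}$. □

The number $\sigma_k$ is the smallest singular value of the Hessenberg matrix at step $k$. Thus GMRES can approach breakdown only when its residual is already small. For $k=1$, the first bound reads $\|Tx_*\|^2\le192K^2\|x_*\|\|T^2x_*\|$. Up to the constant, this is the Kallman–Rota inequality [11], which Theorem 2.3 extends to every Krylov subspace.

## 3. GMRES method in floating-point arithmetic

We analyze the usual implementation, which is also the one used in [15].

**Algorithm 3.1.** *GMRES with modified Gram–Schmidt orthogonalization and tolerance $\delta>0$.*

1. Set $\hat\rho_0:=\beta:=\|c\|$. If $\beta\le\delta$, return $\hat x:=0$. Otherwise set $v_1:=c/\beta$.
2. For $k=1,2,\dots$, perform lines 3–6.
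3. Set $w:=Tv_k$. For $i=1,\dots,k$, set $h_{ik}:=v_i^{\mathsf T}w$ and $w:=w-h_{ik}v_i$. Set $h_{k+1,k}:=\|w\|$.
4. Update the Givens QR factorization for $\min_y\|\beta e_1-\bar H_ky\|$, and read off the residual norm $\hat\rho_k$.
5. If $\hat\rho_k\le\delta$, compute the minimizer $\hat y_k$ by back substitution and return $\hat x:=V_k\hat y_k$.
6. Set $v_{k+1}:=w/h_{k+1,k}$.

Here $\bar H_k=(h_{ij})\in\mathbf R^{(k+1)\times k}$ and $V_k=[v_1,\dots,v_k]$. In this section these symbols denote computed quantities, and *breakdown* means a division by zero. When line 5 or 6 is not executed, $\hat y_k$ and $v_{k+1}$ denote what it would compute, with $v_{k+1}=0$ if $w=0$.

We use the standard model of floating-point arithmetic with unit roundoff $u$, without underflow or overflow. The vector $c$ is given in floating point. The matrix $T$ is available through a routine whose result differs from $Tv$ by at most $\varepsilon_0\|v\|$. This error need not be linear in $v$. Put

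$$\varepsilon=\sqrt N\,\varepsilon_0+N^2u\|T\|.\tag{3.1}$$

Throughout this section we assume $N^2u\le\eta_0$, where $\eta_0$ is a sufficiently small absolute constant.

The local errors are summarized in the next lemma, which is proved in Appendix A. Its bound on $U_{k+1}\bar H_k$ is essentially due to Björck [1].

**Lemma 3.2.** *Suppose that line 3 has been completed at a step $k\le N$. Let $U_{k+1}$ be the strictly upper triangular part of $V_{k+1}^{\mathsf T}V_{k+1}$.*

(a) *We have $\beta v_1=c+f$ with $\|f\|\le u\|c\|$, and $\|c\|/2\le\beta\le2\|c\|$. Each nonzero $v_i$ satisfies $|\,\|v_i\|^2-1|\le CNu$.*

(b) *We have $TV_k+F_k=V_{k+1}\bar H_k$, where $\|F_k\|\le C\varepsilon$. Moreover, $\|U_{k+1}\bar H_k\|\le C\varepsilon$.*

(c) *If $\sigma_{\min}(\bar H_k)$ exceeds a suitable absolute multiple of $\varepsilon$, then lines 4 and 5 do not break down. In this case $\hat y_k$ and $\hat\rho_k$ are the minimizer and the minimum of*

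$$\|\beta e_1+g-(\bar H_k+\Delta)y\|,\qquad\text{where }\|g\|\le CNu\beta,\quad\|\Delta\|\le C\varepsilon .$$

*The error in forming $V_k\hat y_k$ is at most $CN^{3/2}u\|\hat y_k\|$.*

We can now state the main result. The comparison vector $x_*$ is arbitrary and need not solve the system.

**Theorem 3.3.** *There are absolute constants $C_1,C_2$ with the following property. Let $T$ have resolvent constant $K$, let $x_*\in\mathbf R^N$, and let $\delta>0$ satisfy*

$$\delta\ge C_1\big(K\|c-Tx_*\|+K^2\varepsilon\|x_*\|\big).\tag{3.2}$$

*Then Algorithm 3.1 stops without breakdown at a step $k\le N$, and*

$$\|c-T\hat x\|\le3\delta,\qquad\|\hat x\|\le C_2K^2\|x_*\|.\tag{3.3}$$

*If $k\ge1$, then also $\|V_k^{\mathsf T}V_k-I\|\le1/2$, and there exist $E,f$ with $\|E\|\le C_2\varepsilon$ and $\|f\|\le u\|c\|$ such that*

$$\tfrac12\hat\rho_j\le\rho_j(T+E,\,c+f)\le2\hat\rho_j\qquad(0\le j<k).\tag{3.4}$$

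*Proof.* The constants $C$ below do not depend on $C_1$, which is chosen last. If $\beta\le\delta$, the claim is clear. Otherwise (3.2) forces $x_*\ne0$. Put

$$e=c-Tx_*,\qquad \Gamma=6144K^2\|x_*\|,\qquad \pi_j=\min_y\|\beta e_1-\bar H_jy\|,\qquad\pi_0=\beta.$$

Since $\|c\|\le\|e\|+\|T\|\|x_*\|$, condition (3.2) gives

$$\varepsilon\Gamma\le\frac{C\delta}{C_1},\qquad \|e\|+\varepsilon\|x_*\|+Nu\beta\le\frac{C\delta}{C_1K}.\tag{3.5}$$

We prove by induction that, whenever the algorithm enters step $k$,

$$\|V_k^{\mathsf T}V_k-I\|\le\tfrac12,\qquad\pi_{k-1}\ge\delta/2,\qquad h_{j+1,j}\ne0\quad(j<k).\tag{3.6}$$

This holds for $k=1$. Assume it for some $k$. Then $k\le N$, $\|V_k^\dagger\|\le\sqrt2$, and $\|V_{k+1}\|\le2$.

*Step 1: a nearby exact problem.* Put $E=F_kV_k^\dagger$, $S=T+E$, and $c'=\beta v_1$. Then $\|E\|\le C\varepsilon$ and $SV_k=V_{k+1}\bar H_k$. Hence $\mathcal K_j(S,c')=\mathcal R(V_j)$ for $1\le j\le k$, and (3.6) gives

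$$\pi_j/\sqrt2\le\rho_j(S,c')\le\sqrt{3/2}\,\pi_j\qquad(0\le j<k).\tag{3.7}$$

In particular, $\rho:=\rho_{k-1}(S,c')\ge\delta/3$. Set $t=\rho/(32K\|x_*\|)$. For $C_1$ large,

$$t\ge C_1K\varepsilon/96\ge2K\|E\|.$$

A Neumann series then shows that $\|(\zeta I+S)^{-1}\|\le2K/\operatorname{Re}\zeta$ for $\operatorname{Re}\zeta\ge t$. By (3.5), again for $C_1$ large,

$$\|c'-Sx_*\|=\|e+f-Ex_*\|\le\rho/(32K).$$

Thus Lemma 2.2 applies with $2K$ in place of $K$. Taking $v=V_ky$ and using (3.7), we get

$$\|y\|\le\Gamma\Big(|\alpha|+\frac{\|\alpha\beta e_1-\bar H_ky\|}{\pi_{k-1}}\Big)\qquad\text{for all }y\in\mathbf R^k,\ \alpha\in\mathbf R.\tag{3.8}$$

No orthogonality of $v_{k+1}$ has been used.

*Step 2: the small least squares problem.* With $\alpha=0$, (3.8) gives $\sigma_{\min}(\bar H_k)\ge\delta/(2\Gamma)$. By (3.5), for $C_1$ large, Lemma 3.2(c) applies with $\|g\|\le\delta/8$ and $\|\Delta\|\le\delta/(16\Gamma)$.

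With $\alpha=1$, (3.8) shows that the exact minimizer defining $\pi_k$ has norm at most $2\Gamma$. Inserting it into the perturbed problem gives

$$\hat\rho_k\le\pi_k+\delta/4.\tag{3.9}$$

Also,

$$\|\beta e_1-\bar H_k\hat y_k\|\le\hat\rho_k+\frac\delta8+\frac{\delta\|\hat y_k\|}{16\Gamma}.$$

Substitute this into (3.8) with $\alpha=1$, and use (3.9), $\pi_k\le\pi_{k-1}$, and $\pi_{k-1}\ge\delta/2$. The result is $\|\hat y_k\|\le\frac{11}4\Gamma+\frac18\|\hat y_k\|$. Hence

$$\|\hat y_k\|\le4\Gamma,\qquad\pi_k\le\|\beta e_1-\bar H_k\hat y_k\|\le\hat\rho_k+\tfrac38\delta.\tag{3.10}$$

*Step 3: the algorithm continues.* Suppose $\hat\rho_k>\delta$. Then $\pi_k\ge3\delta/4$ by (3.9). We have $h_{k+1,k}\ne0$, since otherwise the full column rank of $\bar H_k$ would give $\pi_k=0$.

Let $R_k\in\mathbf R^{k\times k}$ be $\bar H_k$ without its first row. Given $y$, choose $\alpha$ so that $\alpha\beta$ is the first entry of $\bar H_ky$. Then

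$$|\alpha|\pi_k\le\|\alpha\beta e_1-\bar H_ky\|=\|R_ky\|,$$

and (3.8) gives $\|R_k^{-1}\|\le2\Gamma/\pi_k$. The first column of $U_{k+1}$ is zero, so its remaining columns form the matrix $U_{k+1}\bar H_kR_k^{-1}$. By Lemma 3.2(a) and (b),

$$\|V_{k+1}^{\mathsf T}V_{k+1}-I\|\le\frac{C\varepsilon\Gamma}{\pi_k}+CNu .\tag{3.11}$$

By (3.5), this is at most $1/2$ for $C_1$ large and $\eta_0$ small. Thus (3.6) holds for $k+1$. Since it cannot hold for $N+1$, the algorithm stops by step $N$.

*Step 4: the algorithm stops.* Suppose $\hat\rho_k\le\delta$. Write $\hat x=V_k\hat y_k+d$, where $d$ is the rounding error. Then $\|\hat x\|\le8\Gamma$ by (3.10), and

$$c-T\hat x=V_{k+1}(\beta e_1-\bar H_k\hat y_k)-f+F_k\hat y_k-Td .$$

The first term has norm at most $11\delta/4$. The other three together have norm at most $u\|c\|+C\varepsilon\Gamma\le\delta/4$. This proves (3.3).

Finally, $\hat\rho_j>\delta$ for $j<k$, so (3.9) and (3.10) give $\frac34\hat\rho_j\le\pi_j\le\frac{11}8\hat\rho_j$. Combining this with (3.7) proves (3.4). □

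For nonsingular matrices, the principle that orthogonality is lost only as the residual becomes small is due to [6], [18]. In (3.11) it holds without nonsingularity. By (3.4), convergence bounds that are valid for all nearby problems carry over to the computed residual norms $\hat\rho_j$, $j<k$, up to a factor of two.

The computed iterates $\hat x_k$ do not depend on $\delta$, so we can remove the tolerance from the statement.

**Corollary 3.4.** *If $T\ne0$ has resolvent constant $K$, then for some $k\le N$ the iterate $\hat x_k$ is computed without breakdown and*

$$\|c-T\hat x_k\|+\varepsilon\|\hat x_k\|\le CK^2\min_{x\in\mathbf R^N}\big(\|c-Tx\|+\varepsilon\|x\|\big).$$

*Proof.* The case $c=0$ is trivial. Otherwise take a minimizer as $x_*$, and choose $\delta$ with equality in (3.2). □

Thus, up to the factor $CK^2$, some iterate is as good as the best solution regularized at rounding level. The result covers, for instance, all matrices with positive semidefinite symmetric part ($K=1$). It also covers $T=I-Q^{\mathsf T}$ for every stochastic matrix $Q$ ($K=\sqrt N$), however weakly coupled the Markov chain is.

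## 4. BA-GMRES preconditioned by stationary iterative methods as inner iterations

Let $M$ be a nonsingular splitting matrix for $A^{\mathsf T}A$, and let $H=I-M^{-1}A^{\mathsf T}A$. As in [15, section 4.1], $\ell$ inner iterations started from zero define

$$Z_\ell=\sum_{i=0}^{\ell-1}H^iM^{-1},\qquad B_\ell=Z_\ell A^{\mathsf T},\qquad T_\ell=B_\ell A=I-H^\ell.\tag{4.1}$$

BA-GMRES is GMRES applied to $T_\ell x=B_\ell b$. This system is consistent, because $B_\ell b=T_\ell A^\dagger b$.

### 4.1. Growth of the iterates

In this subsection the arithmetic is exact. Define the growth factor

$$\mathcal G=\sup\frac{\|x_k\|}{\|A^\dagger b\|},$$

where the supremum runs over all $\ell\ge1$, all $b$ with $A^\dagger b\ne0$, and all BA-GMRES iterates $x_k$ up to termination.

**Theorem 4.1.** *Let $A\ne0$, let $H$ be semi-convergent, and put $K=K(H)$. Then*

$$\frac{K-1}4\le\mathcal G\le224K^2 .\tag{4.2}$$

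*Moreover, at each step with $\rho_{k-1}=\|B_\ell(b-Ax_{k-1})\|>0$, the Hessenberg matrix has smallest singular value at least $\rho_{k-1}/(192K^2\|A^\dagger b\|)$.*

*Proof.* The upper bound and the last assertion follow from (2.2) and Theorem 2.3 with $x_*=A^\dagger b$.

By Theorem 1.1, the final iterate is a least squares solution. Hence $\mathcal G\ge1$, which settles the lower bound for $K\le3$.

Let $K>3$. Choose $\ell\ge1$ and a unit vector $x$ with $\kappa:=\|H^\ell x\|>(K+3)/2$. We may take $\kappa$ arbitrarily close to $K$. Put $b=Ax$ and $c=B_\ell b=x-H^\ell x$. Then $\|A^\dagger b\|\le1$ and $\|c\|\ge\kappa-1$. Furthermore,

$$\|T_\ell c-2c\|=\|H^{2\ell}x-x\|\le K+1<2\|c\| .$$

Squaring gives $4c^{\mathsf T}T_\ell c>\|T_\ell c\|^2$. The first iterate is

$$x_1=\frac{c^{\mathsf T}T_\ell c}{\|T_\ell c\|^2}\,c,$$

so $\|x_1\|\ge(\kappa-1)/4$. Letting $\kappa\to K$ completes the proof. □

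**Example 4.2.** Neither exponent in (4.2) can be improved. In both cases below, $a\ge1$, $A=I$, and $M=(I-H)^{-1}$.

(i) Let $n=3$ and $p=(2a-1)e_2+e_3$. Define

$$He_1=ae_2,\qquad He_2=\frac pa,\qquad He_3=-\frac{2a-1}a\,p .$$

Then $Hp=0$, $H^2=pe_1^{\mathsf T}$, and $H^3=0$. Since $\|p\|\le2a$, we have $a\le K\le5a$. For $\ell=1$ and $b=e_1$,

$$c=e_1-ae_2,\qquad T_1c=e_1-e_2+e_3,\qquad\|x_1\|=\frac{(1+a)\sqrt{1+a^2}}3\ge\frac{K^2}{75}.$$

Moreover, an error of size $\varepsilon_0=\sqrt3/\|c\|$ in the first product can turn $T_1v_1$ into zero. GMRES then breaks down with residual $\|c\|\ge K^2\varepsilon_0\|A^\dagger b\|/44$. Hence the factor $K^2$ in (3.2) is also sharp in the error model of section 3.

(ii) Let $n=2$ and $H=ae_1e_2^{\mathsf T}$, so that $K=a$. For $\ell=1$ we have $c=T_1b$ and $b+T_1c=2c$. Thus one of $\|b\|$ and $\|T_1c\|$ is at least $\|c\|$, and both are at least $\|c\|/(1+a)$. It follows that

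$$\|x_1\|\le\|c\|^2/\|T_1c\|\le(1+a)\|b\|.$$

The later iterates, and the first iterate when $\ell\ge2$, equal $b$. Hence $\mathcal G\le K+1$.

### 4.2. Bounds for the inner iterations

We next bound $K(H)$ and $Z_\ell^{\pm1}$ independently of the conditioning of $A$. The hypothesis is a quantitative form of Keller's convergence condition [12]. The passage from the resolvent bound to the power bound is standard; see, e.g., [5].

**Lemma 4.3.** *Let $G$ be symmetric positive semidefinite, and suppose $(M+M^{\mathsf T}-G)/2\succeq\gamma I$ with $\gamma>0$. Let $\mu\ge\|M\|/\gamma$, $H=I-M^{-1}G$, and $Z_\ell=\sum_{i<\ell}H^iM^{-1}$. Then $Z_\ell$ is nonsingular, and*

$$K(H)\le2\mu^2,\qquad\|Z_\ell\|\le2\ell\mu^2/\gamma,\qquad\|Z_\ell^{-1}\|\le\gamma\mu^2 .$$

*Proof.* The symmetric part of $M$ is at least $\gamma I$, so $\|M^{-1}\|\le1/\gamma$ and $\mu\ge1$. For $|z|\ge1$, $z\ne1$,

$$zI-H=(z-1)M^{-1}\Big(M-\frac G2+\frac{z+1}{2(z-1)}G\Big).$$

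Since $\operatorname{Re}\frac{z+1}{z-1}\ge0$, the matrix in parentheses has Hermitian part at least $\gamma I$. Therefore

$$\|(zI-H)^{-1}\|\le\mu/|z-1|.\tag{4.3}$$

On the circle $|z|=\tau:=1+1/(j+1)$, Cauchy's formula and integration by parts give

$$\|H^j\|=\Big\|\frac1{2\pi\mathrm i(j+1)}\oint z^{j+1}(zI-H)^{-2}dz\Big\|\le\frac{\mu^2\tau^{j+2}}{(j+1)(\tau^2-1)}\le2\mu^2 .$$

This proves the first two bounds. For $\ell\ge2$, partial fractions give

$$\Big(\sum_{i<\ell}H^i\Big)^{-1}=\frac1\ell\sum_{z^\ell=1,\ z\ne1}z(z-1)(H-zI)^{-1}.$$

By (4.3), this matrix has norm at most $\mu$, which is also true for $\ell=1$. Hence $\|Z_\ell^{-1}\|\le\|M\|\mu\le\gamma\mu^2$. □

From now on, the columns $a_j$ of $A$ are equilibrated:

$$1\le\|a_j\|\le2\qquad(j=1,\dots,n).\tag{4.4}$$

This can be arranged by deleting zero columns and scaling the others by powers of two. Solution norms then refer to the scaled variables.

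Write $A^{\mathsf T}A=L+D+L^{\mathsf T}$, with $D$ diagonal and $L$ strictly lower triangular. The NR-SOR method has $M=D/\omega+L$, where $0<\omega<2$. Let $\nu\le n$ be the largest number of nonzero entries in a row of $A$. The Cauchy–Schwarz inequality gives $\|L\|\le\|\,|A|\,\|^2\le4\nu$. Since $M+M^{\mathsf T}-A^{\mathsf T}A=(2/\omega-1)D$, Lemma 4.3 applies with

$$\gamma=\frac{2-\omega}{2\omega},\qquad\mu=\frac{8(1+\omega\nu)}{2-\omega}.\tag{4.5}$$

In particular, Theorem 2.3 gives $\mathcal G\le896\mu^4$. This bound depends only on $\omega$ and the sparsity of the rows.

### 4.3. Attainable accuracy

We now run Algorithm 3.1 entirely in floating-point arithmetic, with the NR-SOR iteration of Appendix B. The right-hand side $c$ is the computed value of $B_\ell b$. A product with $T_\ell$ consists of a product with $A$ followed by $\ell$ sweeps.

**Lemma 4.4.** *If (4.4) holds and $mn\ell u$ is below a small absolute constant, then*

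$$\|c-B_\ell b\|\le Cmn^{3/2}\ell^2u\|b\|,$$

*and (3.1) holds with $\varepsilon\le Cmn^3\ell^2u$.*

The proof is in Appendix B. As the comparison vector we take the Tikhonov solution with parameter $u$,

$$x_{\rm reg}=(A^{\mathsf T}A+uI)^{-1}A^{\mathsf T}b .$$

The singular value decomposition shows that

$$\|x_{\rm reg}\|\le\min\Big\{\|A^\dagger b\|,\ \frac{\|b\|}{2\sqrt u}\Big\}.\tag{4.6}$$

**Theorem 4.5.** *Let $A$ satisfy (4.4), and let $b\in\mathbf R^m$, $0<\omega<2$, and $\ell\ge1$. With $\mu$ from (4.5) and a sufficiently large absolute constant $C_3$, put*

$$P=\frac{C_3\,mn^3\ell^2\mu^4}{\omega(2-\omega)}.$$

*Suppose that $Pu\le1$ and that the tolerance $\delta>0$ satisfies*

$$\delta\ge Pu\,(\|b\|+\|x_{\rm reg}\|).\tag{4.7}$$

*Then floating-point BA-GMRES with $\ell$ NR-SOR inner iterations stops without breakdown within $n$ outer iterations, and*

$$\|A^{\mathsf T}(b-A\hat x)\|\le P\delta,\qquad\|\hat x\|\le P\|x_{\rm reg}\|,\tag{4.8}$$

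$$\|b-A\hat x\|^2-\min_x\|b-Ax\|^2\le2P^2\delta\,\|A^\dagger b\|.\tag{4.9}$$

*Proof.* The condition $Pu\le1$ implies the smallness assumptions of section 3 and Lemma 4.4. By Lemma 4.3 and (2.2), $T_\ell$ has resolvent constant $K=2\mu^2$.

Since $A^{\mathsf T}(b-Ax_{\rm reg})=ux_{\rm reg}$, we have

$$c-T_\ell x_{\rm reg}=uZ_\ell x_{\rm reg}+(c-B_\ell b).$$

By Lemmas 4.3 and 4.4, the right-hand side of (3.2) with $x_*=x_{\rm reg}$ is at most

$$C\mu^4\big(\ell/\gamma+mn^3\ell^2\big)\,u\,(\|b\|+\|x_{\rm reg}\|).$$

As $1/\gamma\le4/(2-\omega)$, this is at most $\delta$ for $C_3$ large. Theorem 3.3 now gives termination, the bound on $\|\hat x\|$, and $\|c-T_\ell\hat x\|\le3\delta$.

We also have $\|c-B_\ell b\|\le\delta$. Hence

$$\|A^{\mathsf T}(b-A\hat x)\|\le\|Z_\ell^{-1}\|\,\|B_\ell b-T_\ell\hat x\|\le4\gamma\mu^2\delta\le P\delta .$$

Finally, the left-hand side of (4.9) equals

$$\|A(\hat x-A^\dagger b)\|^2=(A^\dagger b-\hat x)^{\mathsf T}A^{\mathsf T}(b-A\hat x).$$

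Thus (4.9) follows from (4.6) and (4.8). □

For $b\ne0$, (4.6) provides two admissible tolerances.

- With $\delta=Pu(\|b\|+\|A^\dagger b\|)$, the residual of the normal equations is $O(u)(\|b\|+\|A^\dagger b\|)$. Up to the polynomial factor, this is the usual bound for the residual of the rounded exact solution.
- With $\delta=2P\sqrt u\,\|b\|$, no knowledge of the solution is required. This tolerance is reached on every problem covered by the theorem, however large $\|A^\dagger b\|$ is.

In both cases $\|\hat x\|\le P\|x_{\rm reg}\|$, so singular values far below $\sqrt u$ do not cause the computed solution to blow up.

## 5. AB-GMRES method

Assume now that the rows of $A$ have norms in $[1,2]$. Let $\hat M$ be the SOR splitting matrix of $AA^{\mathsf T}$, and let $\hat H=I-\hat M^{-1}AA^{\mathsf T}$. Then $\ell$ sweeps of the NE-SOR (Kaczmarz) method define

$$\hat Z_\ell=\sum_{i=0}^{\ell-1}\hat H^i\hat M^{-1},\qquad\hat B_\ell=A^{\mathsf T}\hat Z_\ell,\qquad\hat T_\ell=A\hat B_\ell .$$

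AB-GMRES applies Algorithm 3.1 to $\hat T_\ell w=b$. It then obtains $\hat x$ from the output $\hat w$ by $\ell$ further sweeps [15, Algorithm 5.3].

Define $\gamma$ and $\mu$ by (4.5), where $\nu$ is now the largest number of nonzero entries in a column. Put

$$y_{\rm reg}=(AA^{\mathsf T}+uI)^{-1}b .$$

Then $x_{\rm reg}=A^{\mathsf T}y_{\rm reg}$ and $b-Ax_{\rm reg}=uy_{\rm reg}$.

**Theorem 5.1.** *Let the rows of $A$ have norms in $[1,2]$, and let $0<\omega<2$ and $\ell\ge1$. Put $\hat P=C_4\,nm^3\ell^2\mu^6/\omega$, where $C_4$ is a sufficiently large absolute constant. Suppose that $\hat Pu\le1$, $\delta>0$, and $\delta\ge\hat Pu\|y_{\rm reg}\|$. Then floating-point AB-GMRES with $\ell$ NE-SOR inner iterations stops without breakdown within $m$ outer iterations, and*

$$\|b-A\hat x\|\le4\delta,\qquad\|\hat x-x_{\rm reg}\|\le\hat P\,(\delta\|y_{\rm reg}\|)^{1/2}.$$

*Proof.* We have

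$$\hat T_\ell=\hat M(I-\hat H^\ell)\hat M^{-1}=I-\big((I-\hat M^{-\mathsf T}AA^{\mathsf T})^{\mathsf T}\big)^\ell .$$

Lemma 4.3 applies to both $\hat M$ and $\hat M^{\mathsf T}$. The first application bounds $\hat Z_\ell^{\pm1}$. The second shows that $\hat T_\ell$ has resolvent constant $2\mu^2$. By Appendix B, $\varepsilon\le Cnm^3\ell^2u$.

Take $w_*=\hat Z_\ell^{-1}y_{\rm reg}$ as the comparison vector. Then

$$b-\hat T_\ell w_*=uy_{\rm reg},\qquad\|w_*\|\le\gamma\mu^2\|y_{\rm reg}\|.$$

Since $\gamma\le1/\omega$, condition (3.2) holds for $C_4$ large. Theorem 3.3 gives termination and

$$\|b-\hat T_\ell\hat w\|\le3\delta,\qquad\|\hat w\|\le C\gamma\mu^6\|y_{\rm reg}\| .$$

Let $x'=\hat B_\ell\hat w$, evaluated exactly. Then

$$\|x'-x_{\rm reg}\|^2=(\hat Z_\ell\hat w-y_{\rm reg})^{\mathsf T}A(x'-x_{\rm reg})\le C\ell\mu^8\|y_{\rm reg}\|\,(3\delta+u\|y_{\rm reg}\|)\le C\ell\mu^8\delta\|y_{\rm reg}\| .$$

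By (B.2) and $\|A\|\le2\sqrt m$, both $\|\hat x-x'\|$ and $\|A(\hat x-x')\|$ are at most

$$\hat Pu\|y_{\rm reg}\|\le\min\{\delta,\|y_{\rm reg}\|\}\le(\delta\|y_{\rm reg}\|)^{1/2}.$$

Both assertions follow. □

If $0\ne b\in\mathcal R(A)$, then $\|y_{\rm reg}\|\le\|A^\dagger b\|/(2\sqrt u)$. Taking $\delta=\hat Pu\|y_{\rm reg}\|$ therefore gives

$$\|b-A\hat x\|\le2\hat P\sqrt u\,\|A^\dagger b\|,\qquad\|\hat x\|\le2\hat P^{3/2}\|A^\dagger b\|,$$

whatever the condition number is. Since also $\|y_{\rm reg}\|\le\|(AA^{\mathsf T})^\dagger b\|$, the residual is $O(u)$ when the latter quantity is moderate.

## 6. Conclusions

Semi-convergence of the inner iteration excludes exact breakdown of the outer iteration. We have shown that the power bound $K(H)$ controls near-breakdown and the growth of the iterates, with the sharp upper order $K(H)^2$, and that a uniform power bound is also necessary for uniformly bounded growth. The underlying inequality survives perturbations. It therefore yields a rounding error analysis of modified Gram–Schmidt GMRES without a nonsingularity assumption, and accuracy guarantees for the SOR-type inner-iteration methods on all equilibrated problems.

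The results have three limitations. The polynomials $P$ and $\hat P$ are crude worst-case bounds, and $Pu\le1$ can fail for large problems in double precision. Theorem 4.5 bounds the residual of the normal equations, the objective value, and the solution norm; it does not assert backward stability for (1.1). Finally, the theorems concern attainable accuracy, and say nothing about speed beyond (3.4) and finite termination.

## Appendix A. Rounding errors in GMRES

We prove Lemma 3.2 using the following standard facts, valid when $Nu$ is small [9, section 3.1, Theorem 8.5, section 19.6].

- An inner product of $x,y\in\mathbf R^N$ has error at most $CNu\|x\|\|y\|$, and a computed norm has relative error at most $CNu$.
- Back substitution with a nonsingular triangular matrix $R$ of order at most $N$ is exact for $R+\Delta R$, where $|\Delta R|\le CNu|R|$.
- A sequence of at most $N$ computed Givens rotations maps a vector $x$ to $Q^{\mathsf T}(x+\Delta x)$, where $\|\Delta x\|\le CNu\|x\|$ and $Q$ is the product of the corresponding exact rotations.

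Part (a) follows from the first fact and componentwise division.

For (b), put $\tau=\|T\|+\varepsilon_0$, so that $N^2u\tau\le\varepsilon$. Fix $j\le k$. Let $w_0$ be the computed value of $Tv_j$, and let $w_i$ be the vector after the $i$th orthogonalization. Then

$$h_{ij}=v_i^{\mathsf T}w_{i-1}+\eta_i,\qquad w_i=w_{i-1}-h_{ij}v_i+f_i,$$

where $|\eta_i|\le CNu\|w_{i-1}\|$ and $\|f_i\|\le Cu\|w_{i-1}\|$. Since $\|I-v_iv_i^{\mathsf T}\|\le1$, we have $\|w_i\|\le(1+CNu)\|w_{i-1}\|$. Hence all $\|w_i\|$ and $|h_{ij}|$ are at most $C\tau$. By (a),

$$|v_i^{\mathsf T}w_i|\le CNu\tau\qquad(1\le i\le j).\tag{A.1}$$

Also $\|w_j-h_{j+1,j}v_{j+1}\|\le Cu\tau$. Summing the updates gives

$$\Big\|w_i-\sum_{l=i+1}^{j+1}h_{lj}v_l\Big\|\le CNu\tau\qquad(0\le i\le j).\tag{A.2}$$

The case $i=0$ shows that each column of $F_k$ has norm at most $C(\varepsilon_0+Nu\tau)$. Thus $\|F_k\|\le C\varepsilon$. For $1\le i\le j$, (A.1) and (A.2) give

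$$|(U_{k+1}\bar H_k)_{ij}|=\Big|\sum_{l=i+1}^{j+1}(v_i^{\mathsf T}v_l)h_{lj}\Big|\le CNu\tau .$$

The entries with $i>j$ vanish. Hence $\|U_{k+1}\bar H_k\|\le CN^2u\tau\le C\varepsilon$.

For (c), note that $\|\bar H_k\|_F\le CN\tau$. At every stage of the Givens reduction, the computed matrix is an exact orthogonal transformation of $\bar H_k+\Delta_1$, with $\|\Delta_1\|\le CN^2u\tau\le C\varepsilon$. If $\sigma_{\min}(\bar H_k)>\|\Delta_1\|$, this matrix has full column rank, so no rotation is formed from a zero pair and no pivot vanishes. At the end,

$$Q^{\mathsf T}(\bar H_k+\Delta_1)=\begin{bmatrix}R\\0\end{bmatrix},\qquad Q^{\mathsf T}(\beta e_1+g)=\begin{bmatrix}p\\\pm\hat\rho_k\end{bmatrix},\qquad(R+\Delta R)\hat y_k=p ,$$

with $\|g\|\le CNu\beta$ and $\|\Delta R\|\le C\varepsilon$. Take $\Delta=\Delta_1+Q\,[\Delta R^{\mathsf T},0]^{\mathsf T}$. Finally, the error in $V_k\hat y_k$ is at most $CNu\|V_k\|_F\|\hat y_k\|\le CN^{3/2}u\|\hat y_k\|$. □

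## Appendix B. Rounding errors in the inner iterations

We assume throughout that $mn\ell u$ is below a small absolute constant.

**NR-SOR.** Given $y\in\mathbf R^m$, set $z:=0$ and $r:=y$. In each of $\ell$ sweeps, for $j=1,\dots,n$, perform

$$d:=\omega\,a_j^{\mathsf T}r/\|a_j\|^2,\qquad z_j:=z_j+d,\qquad r:=r-da_j .$$

In exact arithmetic the result is $B_\ell y$. Each update multiplies $r$ by $I-\omega a_ja_j^{\mathsf T}/\|a_j\|^2$, whose norm is at most one. Thus $|d|\le2\|y\|$, and $\|B_\ell\|\le2\ell\sqrt n$.

In floating point, each update commits errors of at most $Cmu\|\hat r\|$ in $d$ and in $r$, where $\hat r$ is the current computed residual. Exact updates do not amplify earlier errors in $r$. Over the $n\ell$ updates, the computed $r$ and $d$ therefore stay within $Cmn\ell u\|y\|$ of their exact values. Each $z_j$ is a sum of $\ell$ values of $d$, so

$$\|\hat z-B_\ell y\|\le Cmn^{3/2}\ell^2u\|y\|.\tag{B.1}$$

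We have $\|A\|\le\|A\|_F\le2\sqrt n$, so the computed product $Av$ has error at most $Cn^{3/2}u\|v\|$. Together with (B.1), this gives $\varepsilon_0\le Cmn^2\ell^2u$. Since $\|T_\ell\|\le4\ell n$, Lemma 4.4 follows. □

**NE-SOR.** Let $\tilde a_i^{\mathsf T}$ be the $i$th row of $A$. Given $y\in\mathbf R^m$, set $z:=0$. In each of $\ell$ sweeps, for $i=1,\dots,m$, perform

$$z:=z+\omega\,\frac{y_i-\tilde a_i^{\mathsf T}z}{\|\tilde a_i\|^2}\,\tilde a_i .$$

In exact arithmetic the result is $\hat B_\ell y$. Each update is a nonexpansive affine map that increases $\|z\|$ by at most $2|y_i|$. Thus all exact iterates have norm at most $2\ell\sqrt m\,\|y\|$.

The local rounding error is at most $Cnu(\|\hat z\|+|y_i|)$. Summing over the $m\ell$ updates gives

$$\|\hat z-\hat B_\ell y\|\le Cnm^{3/2}\ell^2u\|y\|.\tag{B.2}$$

Since $\|A\|_F\le2\sqrt m$, a product with $\hat T_\ell$ has $\varepsilon_0\le Cnm^2\ell^2u$, and $\|\hat T_\ell\|\le4\ell m$. Hence $\varepsilon\le Cnm^3\ell^2u$. □
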